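\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thh}{\hat\theta}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Blind Random Search with Eventually Monotone Loss:\\
The Exact Price under Gaussian Noise in Low Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging and thresholding can make the true loss of a noisy random search
eventually nonincreasing. We show that this property is incompatible with the
rate $N^{-1/2}$ in the number $N$ of measurements, and we find its exact cost.
Let the noise be $N(0,\sigma^2)$, and let the candidates be i.i.d., with
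optimality gaps that have finite mean and distribution function
$F(t)\sim c_0t^\beta$ at zero. Every blind search whose loss is eventually
nonincreasing almost surely has mean gap at least
\[
 \bigl(4\sqrt2-o(1)\bigr)\,\sigma\,
 \frac{\sqrt{\log\log N}}{\sqrt N\,\log\log\log N}
\]
for infinitely many $N$. For $\beta<2$, which includes nondegenerate smooth
minima in dimensions one to three, one eventually monotone algorithm that knows
only $\sigma$ matches this bound at all large $N$. Without monotonicity, the
order $N^{-1/2}$ is attainable in this range. For the losses $|\theta-v|$ on
$[0,1]$, the same lower bound holds at almost every $v$ for arbitrary
algorithms, blind or not.
\end{abstract}

\section{Introduction}

When a loss can be examined only through noisy measurements, one of the simplest
ways to minimize it is to draw candidate points independently and keep the one
that appears best. This is blind random search \cite{spall}. With exact
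measurements, running the search longer never makes the answer worse. Noise
removes that guarantee.

Zhou and Jiang \cite{zj} restored the guarantee in an asymptotic form. They pool
the measurements at the current estimate and require each candidate to win by a
vanishing margin. Almost surely, their search converges and its true loss
increases only finitely often. They leave open how much more efficient the
averaging and the threshold can be made. Suppose that a candidate has gap at
most $t$ with probability $F(t)\sim c_0t^\beta$, where the gap of a point is its
loss minus the minimum loss. For $\beta\le2$, Zhou and Spall \cite{zs} proved an
almost sure bound of order $\sqrt{\log k/k}$ on the gap after $k$ iterations of
this search. After $N$ measurements, that bound is $N^{-1/4}\sqrt{\log N}$.

If monotonicity is not required, blind search is a bandit problem with
infinitely many arms. For $\beta<2$, Carpentier and Valko \cite{cv} showed that
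the optimal gap has order $N^{-1/2}$. It is natural to ask whether better
schedules, or entirely different decision rules, can reach this order while
keeping the eventual monotonicity of \cite{zj}.

We show that under Gaussian noise they cannot. If the gap of a blind search is
$O(N^{-1/2})$, even in probability, then its true loss increases infinitely
often almost surely. Write
\[
 \ell_N:=\log\log N,\qquad r_N:=\frac{\sqrt{\ell_N}}{\sqrt N\,\log\ell_N}.
\]
When $\beta<2$ and candidate gaps have finite mean, the smallest possible upper
limit of the mean gap divided by $r_N$, among almost surely eventually monotone
blind searches, is exactly $4\sqrt2\,\sigma$. The constant is the same for every
such loss. The lower bound allows unlimited memory and knowledge of $F$ and of
the minimum loss, while the matching algorithm knows only $\sigma$. A
one-dimensional example shows that giving up blindness does not improve the
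constant in general.

The following picture, made precise in Section~\ref{sec:analysis}, explains the
rate. Take $\sigma=1$. A point with gap $g$ cannot safely be exchanged for a much
better one until $Ng^2$ is about $8\ell_N$. The gap multiplied by $\sqrt N$
therefore follows a sawtooth that climbs from about $1$ to $\sqrt{8\ell_N}$ and
then drops. On the scale $\log N$, a tooth has width $\log\ell_N$ and area
$2\sqrt{8\ell_N}$. Its mean height is $4\sqrt2\,\sqrt{\ell_N}/\log\ell_N$.

\section{The Algorithm}
\label{sec:algorithm}

We wish to minimize $L$ over $\Theta\subseteq\R^p$ from measurements
$y(\theta)=L(\theta)+\epsilon$. This section describes the search that attains
the lower bound. All measurements are first divided by $\sigma$. The search uses
two subroutines, each of which always draws fresh candidates and fresh
measurements. Let $B\ge4$ and $n\ge1$ be integers, and let $0<\gamma\le1$.

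\begin{itemize}
\item $\mathrm{Tournament}(B,n)$. If $n<2B$, return a new candidate. Otherwise
let $m=\lfloor n/(2B)\rfloor$ and run $\mathrm{Tournament}(B,m)$ independently
$B$ times. Measure each output $m$ more times, and return the one with the
smallest new average. By induction, at most $n$ measurements are used.

\item $\mathrm{Propose}(B,\gamma)$. Run
$\mathrm{Tournament}(B,\lceil(B\gamma)^{-2}\rceil)$ independently $B^5$ times,
and measure each output $\lceil B^6\gamma^{-2}\rceil$ more times. Return the
output whose new average is closest to the smallest new average plus $\gamma$.
At most $B^{12}\gamma^{-2}$ measurements are used.
\end{itemize}

The second subroutine deliberately aims at a gap of $\gamma$. This makes the time
at which its output will be replaced predictable. For $u\ge0$, define
\begin{gather*}
 \lambda(u)=4+\log\log(u+e),\qquad
 s(u)=\frac12\int_0^u\bigl(\lambda(x)-\sqrt{\lambda(x)}\bigr)\,dx,\\
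 B(u)=\lceil\lambda(u)\rceil,\qquad \gamma(u)=e^{-s(u)}.
\end{gather*}

\begin{enumerate}
\item \textbf{Initialization:} Draw $U$ uniformly from $[0,1]$. For $j\ge1$, set
\[
 B_j=B(j+U),\qquad \gamma_j=\gamma(j+U),\qquad
 N_j=\lceil B_j^{12}\gamma_j^{-2}\rceil .
\]
Since $s'\ge1$, we have $N_{j+1}\ge4N_j$. Take a new candidate as the current
estimate, and discard the first $N_1$ measurements.

\item \textbf{Search step (cycle $j$, measurements $N_j+1,\dots,N_{j+1}$):}
\begin{itemize}
\item Spend $N_j$ measurements on $\mathrm{Propose}(B_j,\gamma_j)$, discarding
any that it does not need. Call its output the challenger.
\item For the rest of the cycle, measure alternately the challenger and the point
that was current when the cycle began. Let $\bar y_m^{\rm new}$ and
$\bar y_m^{\rm cur}$ be their averages over the first $m$ pairs.
\item The challenger becomes the current estimate at the first $m\ge N_j$ in the
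cycle, if there is one, such that
\begin{equation}\label{eq:test}
 \bar y_m^{\rm new}<\bar y_m^{\rm cur}-\tau_{j,m},\qquad
 \tau_{j,m}:=z_j\sqrt{2/m},\quad z_j:=1+\sqrt{2\log j}.
\end{equation}
\end{itemize}

\item \textbf{Termination:} The search may be interrupted after any measurement.
It then reports its current estimate.
\end{enumerate}

\noindent\emph{Relation to earlier rules and lower bounds.}\par\noindent
Rule \eqref{eq:test} is a sequential form of the threshold test in \cite{zj},
with a boundary of the kind introduced by Darling and Robbins \cite{dr}. Chia and
Glynn \cite{cg} analyze searches that give all candidates the same sample size.
Gong and Sellke \cite{gs} find the optimal failure probability at a fixed budget
and a fixed accuracy. Neither these works nor \cite{cv} constrain successive
estimates. In statistical learning, Viering, Mey, and Loog \cite{vml} and
Mhammedi \cite{mh} obtain monotone learning curves with high probability by
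testing before each replacement. Mhammedi's tests use confidence bounds with a
$\log\log$ term. These are upper bounds, and we know of no earlier lower bound
that separates eventually monotone search from unrestricted search.

Iterated logarithms are known to be necessary for testing the sign of a mean at a
fixed confidence level \cite{farrell,cl}. From that literature we borrow the idea
of summing a change of measure \cite{lr} over scales. Those theorems do not apply
directly here, since a search chooses its own comparisons and may err any finite
number of times. Indeed, the rate $\sqrt{\ell_N/N}$ that they suggest is too
large. Noisy tournaments with growing sample sizes appear in \cite{frpu}, and
random shifts of a geometric schedule are used in online search \cite{krt}.

\section{Lower Bounds and Convergence Analysis}
\label{sec:analysis}

We begin by specifying the algorithms to which the lower bounds apply.

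\begin{definition}[Search and blind search]
A \emph{search} chooses each measurement point, and an estimate
$\thh_N\in\Theta$ after $N$ measurements, as measurable functions of the values
measured so far and of randomness independent of the noise. It is \emph{blind}
if all these points belong to a sequence of random candidates
$\theta_1,\theta_2,\dots$, and their indices are functions only of the measured
values and of a random seed independent of the candidates and the noise.
\end{definition}

A blind search may store and revisit any number of candidates, and its rules may
be tailored to $L$. It may not use the coordinates of a candidate. The search of
\cite{zj}, started from a candidate, and the search of
Section~\ref{sec:algorithm} are both blind.

Let $\theta^*$ minimize $L$, and write
\begin{gather*}
 g_i=L(\theta_i)-L(\theta^*),\qquad G_N=L(\thh_N)-L(\theta^*),\\
 \M=\{G_{N+1}\le G_N\text{ for all sufficiently large }N\}.
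\end{gather*}
We use the following assumptions.

\begin{itemize}
\item[\textbf{A1}] \emph{(Separation).} For each $\eta>0$, the infimum of $L$
over $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\eta\}$ exceeds $L(\theta^*)$.
\item[\textbf{A2}] \emph{(Gaussian noise).} The measurement errors are i.i.d.\
$N(0,\sigma^2)$ with $\sigma>0$.
\item[\textbf{A3}] \emph{(Polynomial reachability).} The candidates are i.i.d.\
and independent of the noise, $\E g_1<\infty$, and
$F(t):=\Prob(g_1\le t)\sim c_0t^\beta$ as $t\downarrow0$ for some $c_0,\beta>0$.
\end{itemize}

These conditions imply the assumptions of \cite{zj}. The expansion in A3 is also
assumed in \cite{zs}.

\begin{theorem}\label{thm:blind}
Under A2 and A3, every blind search satisfies
\begin{equation}\label{eq:mean}
 \limsup_{N\to\infty}\frac{\E G_N}{r_N}\ge4\sqrt2\,\sigma\,\Prob(\M)
\end{equation}
and, for every $0<\alpha<1$,
\begin{equation}\label{eq:prob}
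 \limsup_{N\to\infty}\Prob\bigl(NG_N^2>\sigma^2\ell_N^{\alpha}\bigr)
 \ge(1-\alpha)\,\Prob(\M).
\end{equation}
In particular, if $\sqrt N\,G_N$ is bounded in probability, then $\Prob(\M)=0$.
\end{theorem}

\begin{theorem}\label{thm:all}
Let $\Theta=[0,1]$ and $L(\theta)=|\theta-v|$, and assume A2. Every search whose
rules do not depend on $v$, blind or not, satisfies \eqref{eq:mean} and
\eqref{eq:prob} for Lebesgue almost every $v\in(0,1)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume A1--A3 with $\beta<2$. The search of Section~\ref{sec:algorithm} has
$\Prob(\M)=1$, satisfies $G_N\to0$ and $\thh_N\to\theta^*$ almost surely, and has
\[
 \limsup_{N\to\infty}\frac{\E G_N}{r_N}=4\sqrt2\,\sigma .
\]
\end{theorem}

By rescaling, we take $\sigma=1$ in the proofs. We fix a rational
$\delta\in(0,1/10)$, which tends to zero at the end. The letters $c,C$ denote
positive constants that may depend on $F$ and $\delta$. By A3,
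$F(t)\le Ct^\beta$ for all $t>0$, and $F(t)/t^\beta$ is bounded away from zero on
bounded intervals.

\begin{proof}[Proof of Theorems~\ref{thm:blind} and~\ref{thm:all}]
There are six parts. Part~I defines premature improvements. Parts~II and~III show
that a blind search rarely has a very small gap and, on a monotone path, rarely
improves prematurely. Part~IV proves the same facts in the setting of
Theorem~\ref{thm:all}. Parts~V and~VI deduce the two inequalities by counting.

\subsubsection*{Part I: Premature improvements}
For integers $w\ge1$, put
\[
 t_w=e^{2\delta w},\qquad n_w=\lfloor t_w\rfloor,\qquad
 \Gamma_w=G_{n_w},\qquad Z_w=\sqrt{t_w}\,\Gamma_w .
\]
The events $\M_T=\{\Gamma_{w+1}\le\Gamma_w\text{ for all }w\ge T\}$ increase with
$T$, and their union contains $\M$. Fix $T$, let $W$ be large, and consider the
indices $T\le w\le W$. Set
\[
 H=(1-3\delta)\sqrt{8\log W},\qquad x_0=\frac1{\log H},\qquad
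 h_w=\frac{H}{2\sqrt{t_w}},\qquad d_w=\frac1{H\sqrt{t_w}} .
\]
Call $w$ \emph{premature} if
\[
 \Gamma_w+\Gamma_{w+1}\le2h_w\quad\text{and}\quad
 \Gamma_w-\Gamma_{w+1}\ge d_w .
\]
Let $A_w$ be the event that $w$ is premature and $\Gamma_T\ge\dots\ge\Gamma_w$.
We will compare $A_w$ with the following event, on which the loss increases:
\[
 E_w=\{\Gamma_{w+1}-\Gamma_w\ge d_w\}\cap
     \{\Gamma_{k+1}-\Gamma_k\le3h_w\text{ for }T\le k<w\}.
\]
If $E_w$ and $E_{w'}$ both occur with $w<w'$, then $d_w\le3h_{w'}$, that is,
$e^{\delta(w'-w)}\le3H^2/2$. Hence every path, monotone or not, satisfies
\begin{equation}\label{eq:overlap}
 \sum_{w=T}^W\one_{E_w}\le C\log H .
\end{equation}
The aim of Parts~II--IV is to prove
\begin{equation}\label{eq:rare}
 \liminf_{W\to\infty}R_W=0,\qquad
 R_W:=\frac1W\sum_{w=T}^W\bigl[\Prob(Z_w<x_0)+\Prob(A_w)\log H\bigr].
\end{equation}

\subsubsection*{Part II: Very small gaps are rare}
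Consider the first $n$ measurements of a blind search. Let $S_{i,k}$ be the sum
of the errors at candidate $i$ among the first $k$ of them, and let
\[
 V_k=1+\sum_i\bigl(\cosh(S_{i,k}/\sqrt n)-1\bigr).
\]
Then $V_k\ge\max_i\cosh(S_{i,k}/\sqrt n)$. One measurement changes one hyperbolic
cosine and multiplies it by $e^{1/(2n)}$ in conditional expectation. Thus
$\E V_{k+1}\le e^{1/(2n)}\E V_k$, so $\E V_n\le e^{1/2}$. By Markov's inequality,
for $K\ge0$ the event $\mathcal K=\{\max_i|S_{i,n}|\le K\sqrt n\}$ satisfies
\begin{equation}\label{eq:sums}
 \Prob(\mathcal K^c)\le4e^{-K}.
\end{equation}

The seed and the measured values $y_1,\dots,y_n$ determine the indices
$I_1,\dots,I_n$ of the measured candidates and the indices of all estimates up to
time $n$. The joint law of the seed, the gaps, and the measured values has
density
\[
 f=\prod_{k=1}^n\varphi\bigl(y_k-L(\theta^*)-g_{I_k}\bigr)
\]
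with respect to the product of the law of the seed, $F^{\otimes\mathbb N}$, and
Lebesgue measure. Here $\varphi$ is the standard normal density.

Keep the seed and the measured values fixed, and change at most two gaps by at
most $h$ each. If the mean of measurement $k$ changes by $b_k$, then $\log f$
changes by $\sum b_k\epsilon_k-\frac12\sum b_k^2$. Therefore, when the original
configuration lies in $\mathcal K$, the new density $f'$ satisfies
\begin{equation}\label{eq:ratio}
 f\le\exp\bigl(2Kh\sqrt n+nh^2/2\bigr)f'.
\end{equation}

Let $0<x\le1$ and let $i$ be the index of $\thh_n$. On
$\mathcal K\cap\{g_i\le x/\sqrt n\}$, apply \eqref{eq:ratio} with $h=1/\sqrt n$
and any new value $g_i'\in[0,1/\sqrt n]$. Average over $g_i'$ with respect to $F$
on that interval. Then integrate over $g_i$, and finally over the remaining
variables. This gives
\[
 \Prob(G_n\le x/\sqrt n)\le4e^{-K}+e^{2K+1/2}\,
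 \frac{F(x/\sqrt n)}{F(1/\sqrt n)}\le4e^{-K}+Ce^{2K}x^\beta .
\]
Choosing $e^{-K}=x^{\beta/3}$ yields
\begin{equation}\label{eq:small}
 \Prob(G_n\le x/\sqrt n)\le Cx^{\beta/3}\qquad(n\ge1,\ x>0),
\end{equation}
the case $x>1$ being trivial. The constant does not depend on the search. In
particular, $\Prob(Z_w<x_0)\to0$ uniformly in $w$ as $W\to\infty$.

\subsubsection*{Part III: Reversing a comparison}
Let $\sqrt W\le w\le W$, $n=n_{w+1}$, and $K=\sqrt H$. Let $i$ and $j$ be the
indices of the estimates at times $n_w$ and $n_{w+1}$. On $A_w$ we have $i\ne j$
and $g_i,g_j\in[0,2h_w]$. Replace these two gaps by any values
\[
 g_i'\in\bigl((1-2\delta)h_w,(1-\delta)h_w\bigr],\qquad
 g_j'\in\bigl(h_w,(1+\delta)h_w\bigr].
\]
Each changes by at most $h=(1+2\delta)h_w$. The increment at $w$ becomes at least
$\delta h_w\ge d_w$. The increments at $T,\dots,w-1$ were nonpositive and become
at most $2h\le3h_w$. The new configuration therefore lies in $E_w$.

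Since $h_w\to0$ uniformly in this range of $w$, A3 shows that each of the two
intervals has $F$-mass at least $cF(2h_w)$. Also, $n\le e^{2\delta}t_w$ gives
\[
 2Kh\sqrt n+\frac{nh^2}2\le2H^{3/2}+\rho\log W,\qquad
 \rho:=e^{6\delta}(1-3\delta)^2<1,
\]
and $H^{3/2}=o(\log W)$. Averaging \eqref{eq:ratio} over $g_i',g_j'$ and
integrating as in Part~II, we obtain
\begin{equation}\label{eq:reverse}
 \Prob(A_w)\le4e^{-\sqrt H}+W^{\rho+o(1)}\,\Prob(E_w),
\end{equation}
uniformly in $w$. By \eqref{eq:overlap},
\[
 \sum_{w=T}^W\Prob(A_w)\le\sqrt W+4We^{-\sqrt H}+W^{\rho+o(1)}=o(W/\log H).
\]
Together with Part~II, this proves \eqref{eq:rare} for blind searches.

\subsubsection*{Part IV: Searches that are not blind}
For every real $v$, let $\Prob_v$ be the law of the search when measurements have
mean $|\theta-v|$. Under $\Prob_v$, form the quantities of Part~I from
$G_N=|\thh_N-v|$, which is the gap when $v\in[0,1]$.

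If $|v'-v|\le h$, the log likelihood ratio of the first $n$ measurements is
$\sum b_k\epsilon_k-\frac12\sum b_k^2$ with predictable $|b_k|\le h$. The first
sum is subgaussian with variance proxy $nh^2$. Thus every event $A$ determined by
these measurements and the randomness of the search satisfies
\begin{equation}\label{eq:shift}
 \Prob_v(A)\le e^{-K^2/2}+e^{Kh\sqrt n+nh^2/2}\,\Prob_{v'}(A).
\end{equation}

First take $A=\{|\thh_n-v|\le x/\sqrt n\}$ and $v'=v+u/\sqrt n$, and integrate
over $u,v\in[0,1]$. For given $\thh_n$ and $v'\in[0,2]$, the values of $u$ for
which $A$ holds have measure at most $2x$. Hence
\[
 \int_0^1\Prob_v(G_n\le x/\sqrt n)\,dv\le e^{-K^2/2}+4xe^{K+1/2}.
\]
Since $K$ is arbitrary, the left side tends to zero with $x$, uniformly in $n$.

Next let $\sqrt W\le w\le W$ and $h=(1+\delta)h_w\le1$. On the part of $A_w$
where $\thh_{n_w}>v$, replace $v$ by $v+h$. The new value of $\Gamma_w$ is
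$|h-\Gamma_w|$, and the new value of $\Gamma_{w+1}$ is at least
$h-\Gamma_{w+1}$. The new increment at $w$ is thus at least
\[
 \min\{\Gamma_w-\Gamma_{w+1},\ 2h-\Gamma_w-\Gamma_{w+1}\}\ge d_w .
\]
Every $\Gamma_k$ changes by at most $h$, so $E_w$ holds for the parameter $v+h$.
On the rest of $A_w$ we use $v-h$. Now \eqref{eq:shift}, with $n=n_{w+1}$ and
$K=\sqrt H$, gives
\[
 \int_0^1\Prob_v(A_w)\,dv\le2e^{-H/2}
 +W^{\rho+o(1)}\int_{-1}^2\Prob_v(E_w)\,dv .
\]
Summing with \eqref{eq:overlap} shows that $\int_0^1R_W\,dv\to0$. By Fatou's
lemma, \eqref{eq:rare} holds for almost every $v$, simultaneously for all $T$ and
all rational $\delta$. For Theorem~\ref{thm:all}, we fix such a $v$ from now on.

\subsubsection*{Part V: The mean gap}
Work on $\M_T$, where $Z_{w+1}\le e^\delta Z_w$. Let $P$ be the number of
premature indices in $[T,W]$, which equals $\sum_w\one_{A_w}$ on this event. Let
$P_0$ be the number of indices with $Z_w<x_0$, and let $\Sigma=\sum_{w=T}^WZ_w$.
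An index that is not premature satisfies
\begin{equation}\label{eq:either}
 Z_w+e^{-\delta}Z_{w+1}>H\qquad\text{or}\qquad Z_w-e^{-\delta}Z_{w+1}<1/H .
\end{equation}
A \emph{stretch} is a maximal interval of indices in $[T,W]$ that are not
premature and have $Z_w\le\delta H$.

Inside a stretch, the first alternative in \eqref{eq:either} is impossible. If
also $Z_w\ge x_0$, the second gives $Z_{w+1}\ge e^{\delta(1-\delta)}Z_w$ for
large $W$, because $x_0H\to\infty$. A stretch therefore contains at most
\[
 \Lambda:=1+\frac{\log(H/x_0)}{\delta(1-\delta)}
 \sim\frac{\log\log W}{2\delta(1-\delta)}
\]
indices with $Z_w\ge x_0$.

Suppose that a stretch starts at $w+1>T$ and that $w$ is not premature. Then
$Z_w>\delta H\ge Z_{w+1}$, so the second alternative in \eqref{eq:either} fails
for large $W$. The first gives $Z_w-Z_{w+1}>(1-2\delta)H$. The total decrease of
$Z$ on $[T,W]$ is at most $Z_T$ plus its total increase, and the latter is at
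most $(e^\delta-1)\Sigma$. This bounds the number of such stretches. There are at
most $1+P$ other stretches, and at most $\Sigma/(\delta H)$ indices have
$Z_w>\delta H$. Counting all indices, we find that on $\M_T$
\begin{equation}\label{eq:count}
 W-T\le P_0+P+\frac{\Sigma}{\delta H}
 +\Lambda\left(1+P+\frac{Z_T+(e^\delta-1)\Sigma}{(1-2\delta)H}\right).
\end{equation}

Suppose that $\limsup\E G_N/r_N<a<\infty$. Since $\ell_{n_w}\sim\log w$, for all
large $T$ we have $\E Z_T<\infty$ and
$\E\Sigma\le aW\sqrt{\log W}/\log\log W$. Integrate \eqref{eq:count} over $\M_T$,
divide by $W$, and let $W\to\infty$ along a sequence on which $R_W\to0$. The
result is
\[
 \Prob(\M_T)\le\frac{e^\delta-1}{\delta(1-\delta)(1-2\delta)(1-3\delta)}
 \cdot\frac a{4\sqrt2}.
\]
Letting $T\to\infty$ and then $\delta\to0$ proves \eqref{eq:mean}.

\subsubsection*{Part VI: The gap in probability}
Call $w$ \emph{low} if $x_0\le Z_w\le H^\alpha$ and \emph{high} if
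$Z_w>H^\alpha$. Let $Y$ be the number of high indices in $[T,W]$, and again work
on $\M_T$. Every low index is premature or lies in a stretch. By the growth bound
of Part~V, a stretch has at most
$(\alpha+o(1))\log H/(\delta(1-\delta))$ low indices.

All but at most $1+P$ stretches are followed by an index with $Z_w>\delta H$. If
such a stretch contains a low index, then $Z_{w+1}\le e^\delta Z_w$ forces it to
contain at least $\delta^{-1}\log(\delta H^{1-\alpha})-1$ high indices. Hence
\[
 W-T\le P_0+P+\Lambda(1+P)
 +\left(1+\frac{\alpha+o(1)}{(1-\alpha)(1-\delta)}\right)Y .
\]
For large $T$, a high index has $n_wG_{n_w}^2>\ell_{n_w}^\alpha$, since
$H^2\ge3\ell_{n_w}$ and $n_w/t_w\to1$. Integrating over $\M_T$ and taking the
same limits as in Part~V proves \eqref{eq:prob}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Parts~I and~II analyze the subroutines, and Part~III proves eventual
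monotonicity. Parts~IV and~V bound the mean gap, first given $U$ and then on
average over $U$.

\subsubsection*{Part I: The tournament}
Fix $B$. Let $Q_n$ and $\mu_n$ be the distribution function and the mean of the
gap returned by $\mathrm{Tournament}(B,n)$. We claim that $Q_n$ has a
nonincreasing density $q_n$ with respect to $F$. For $n<2B$, take $q_n=1$.
Otherwise $q_n(t)=Bq_m(t)\pi(t)$, where $\pi(t)$ is the probability that a point
with gap $t$ wins the last round against $B-1$ independent opponents. The
function $\pi$ is nonincreasing, so the claim follows by induction.

Consequently $Q_n/F$ is nonincreasing, $Q_n\ge F$, and $\mu_n\le\E g_1$. Since
$Q_n(2\mu_n)\ge1/2$, we get $Q_n(2\mu_nx)\ge cx^\beta$ for $0\le x\le1$. The
smallest gap among $k$ independent outputs therefore has mean
\begin{equation}\label{eq:min}
 \int_0^\infty(1-Q_n(t))^k\,dt
 \le2\mu_n\int_0^1e^{-ckx^\beta}dx+2^{1-k}\mu_n\le C_1k^{-1/\beta}\mu_n ,
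\end{equation}
where $C_1$ depends only on $F$.

The gap of the winner exceeds the smallest of the $B$ input gaps by at most twice
the largest absolute error in the new averages. That error has mean at most
$\sqrt{B/m}$. Using $n\le4Bm$, we obtain
\[
 \sqrt n\,\mu_n\le2C_1B^{1/2-1/\beta}\sqrt m\,\mu_m+4B .
\]
Because $\beta<2$, there is a $B_0$ such that $2C_1B^{1/2-1/\beta}\le1/2$ and
$\sqrt{2B}\,\E g_1\le8B$ for $B\ge B_0$. Induction on $n$ then gives
\begin{equation}\label{eq:tour}
 \mu_n\le8B/\sqrt n\qquad(B\ge B_0,\ n\ge1).
\end{equation}

\subsubsection*{Part II: The gap of a challenger}
Let $\gamma(u)X_u$ be the gap returned by $\mathrm{Propose}(B(u),\gamma(u))$. We
show that, with $\kappa=\min\{1/28,\beta/6\}$,
\begin{equation}\label{eq:aim}
 \lim_{u\to\infty}\E|X_u-1|=0,\qquad
 \Prob(X_u\le x)\le Cx^\kappa\quad(u\ge1,\ x>0).
\end{equation}
Write $B=B(u)$, $\gamma=\gamma(u)$, and $m=\lceil(B\gamma)^{-2}\rceil$. As
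$u\to\infty$, we have $B\to\infty$ and $\gamma\sqrt m\to0$. Both subroutines are
blind searches once unused measurements are added, so \eqref{eq:small} applies to
them.

For large $u$, \eqref{eq:small} gives $Q_m(2\gamma)\le1/4$. By \eqref{eq:tour},
$\mu_m\le8B^2\gamma$, so $Q_m(32B^2\gamma)\ge3/4$. As $q_m$ is nonincreasing, it
is at least $1/(2F(32B^2\gamma))$ on $[0,2\gamma]$. Fix $\eta\in(0,1)$. By A3,
for large $u$ each tournament returns a gap in $(\gamma,(1+\eta)\gamma]$ with
probability at least $c_\eta B^{-2\beta}\ge c_\eta B^{-4}$. The event $J$ that
all $B^5$ tournaments miss this interval has probability at most
$e^{-c_\eta B}$.

Let $g^{(i)}$ be the gaps of the tournament outputs and $g_{\min}$ the smallest
of them. Let $\xi$ be the largest absolute error in their new averages. By
\eqref{eq:min} and a second moment bound,
\[
 \E g_{\min}\le8C_1B^{2-5/\beta}\gamma\le8C_1B^{-1/2}\gamma,\qquad
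 \E\xi\le B^{-1/2}\gamma .
\]
The $i$th average minus the smallest average is within $g_{\min}+2\xi$ of
$g^{(i)}$. The selection rule thus gives
\[
 \gamma|X_u-1|\le\min_i|g^{(i)}-\gamma|+2g_{\min}+4\xi
 \le\eta\gamma+\bigl(\gamma\one_J+3g_{\min}+4\xi\bigr).
\]
The term in parentheses has mean at most $C_\eta B^{-1/2}\gamma$. Since $\eta$ is
arbitrary, the limit in \eqref{eq:aim} follows.

Taking $\eta=1/4$ also gives $\Prob(X_u\le1/2)\le CB^{-1/2}$, for all $u\ge1$
after enlarging $C$. Moreover, \eqref{eq:small} gives
$\Prob(X_u\le x)\le C(B^7x)^{\beta/3}$. For $x\le1/2$, use the first bound when
$B\ge x^{-1/14}$ and the second otherwise. The case $x>1/2$ is trivial. This
proves \eqref{eq:aim}.

\subsubsection*{Part III: Eventual monotonicity}
Condition on $U$. In cycle $j$, let $D_{j,m}$ be the error in
$\bar y_m^{\rm new}-\bar y_m^{\rm cur}$. It is an average of $m$ independent
$N(0,2)$ variables. A worse challenger can be accepted only if the standard
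Gaussian random walk $-mD_{j,m}/\sqrt2$ exceeds $z_j\sqrt m$ for some
$m\in[N_j,N_{j+1}]$.

Cover this range by $O(z_j^2\log(N_{j+1}/N_j))=O(\log^2j)$ intervals of the form
$[M,(1+z_j^{-2})M]$. By the maximal inequality for exponential martingales, the
probability of a crossing in one such interval is at most
\[
 \exp\left(-\frac{z_j^2}{2(1+z_j^{-2})}\right)\le e^{-(z_j^2-1)/2}
 =\frac{e^{-\sqrt{2\log j}}}{j}.
\]
The series $\sum_jj^{-1}e^{-\sqrt{2\log j}}\log^2j$ converges. The first
Borel--Cantelli lemma gives $\Prob(\M)=1$.

\subsubsection*{Part IV: The mean gap given the shift}
Let $\Delta_j$ be the gap of the challenger in cycle $j$. Let $\Delta_0$ be the
initial gap, and put $\gamma_0=1$. By \eqref{eq:aim} and A3,
$\E[\Delta_j\mid U]\le2\gamma_j$ for large $j$, and
$\Prob(\Delta_j\le x\gamma_j\mid U)\le Cx^\kappa$ for all $j\ge0$.

Suppose that $4N_j\le N\le N_{j+1}$, and let $m=\lfloor N/2\rfloor-N_j$ be the
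number of completed pairs. If the challenger has been accepted, then
$G_N=\Delta_j$. Otherwise $G_N=\Delta_i$ for some $i<j$, and the failure of
\eqref{eq:test} gives $G_N\le\Delta_j+|D_{j,m}|+\tau_{j,m}$. Distinguishing
whether $G_N$ exceeds $(1+\delta)\tau_{j,m}$, we obtain in all cases
\begin{equation}\label{eq:path}
 G_N\le(1+\delta^{-1})\bigl(\Delta_j+|D_{j,m}|\bigr)
 +\sum_{i<j}\Delta_i\one\{\Delta_i\le(1+\delta)\tau_{j,m}\}.
\end{equation}

Now let $N\to\infty$, write $\ell=\ell_N$, and define $j$ by
$N_j<N\le N_{j+1}$. The estimates below are uniform in $U$. We have
$\log N=2s(j)+O(\lambda(j))$ and $j\le s(j)\le j\lambda(j)$, so $\log j\sim\ell$.
For $u=j+O(1)$, it follows that $B(u)=O(\log\ell)$ and that $e^{2s'(u)}$ has
order $\ell e^{-\sqrt{\log\ell}}$. Therefore
\begin{equation}\label{eq:scales}
 N_{j+1}\gamma_j^2+N_j\gamma_{j-1}^2=o\bigl(\ell/\log^2\ell\bigr),\qquad
 \gamma_{j-2}\ge N^{-1/2}\ell^{1-o(1)} .
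\end{equation}
In particular, $\gamma_j=o(r_N)$. Note also that $N^{-1/2}=o(r_N)$. With
$h=(1+3\delta)\sqrt{8\ell/N}$, we claim that
\begin{equation}\label{eq:cond}
 \E[G_N\mid U]\le o(r_N)
 +\sum_{i\ge0}\E\bigl[\Delta_i\one\{\Delta_i\le h\}\mid U\bigr].
\end{equation}

If $N\ge N_j/\delta$, then $m\ge(1/2-\delta)N-1$. Since
$(1+\delta)/\sqrt{1-2\delta}<1+3\delta$, we have $(1+\delta)\tau_{j,m}\le h$ for
large $N$. The first term of \eqref{eq:path} has conditional mean
$O(\gamma_j+N^{-1/2})=o(r_N)$, which proves \eqref{eq:cond}.

If $N<N_j/\delta$, use $G_N\le\Delta_j+G_{N_j}$ and apply \eqref{eq:path} to
cycle $j-1$ at time $N_j$. That cycle has at least $\delta N/4-1$ pairs, and
\eqref{eq:scales} gives $\gamma_{j-1}=o(r_N)$. The first term of \eqref{eq:path}
again contributes $o(r_N)$. The cutoff in the sum is some
$h'=O(\sqrt{\ell/N})$. Since $\gamma_i\ge e\gamma_{i+1}$, the sum contributes at
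most
\[
 Ch'\sum_{i=0}^{j-2}(h'/\gamma_i)^\kappa\le Ch'(h'/\gamma_{j-2})^\kappa
 \le h'\ell^{-\kappa/2+o(1)}=o(r_N).
\]
Thus \eqref{eq:cond} holds in this case as well.

\subsubsection*{Part V: Averaging over the shift}
Take expectations in \eqref{eq:cond}. The term $i=0$ is at most $hF(h)=o(r_N)$.
Because $i+U$ is uniform on $[i,i+1]$, the other terms sum to
\[
 \int_1^\infty\E\bigl[\gamma(u)X_u\one\{\gamma(u)X_u\le h\}\bigr]du
 =h\int\E\bigl[e^{-\zeta}X_u\one\{X_u\le e^\zeta\}\bigr]\frac{d\zeta}{s'(u)},
\]
where $\zeta=s(u)-\log(1/h)$. By \eqref{eq:aim}, the expectation on the right is
at most $Ce^{\kappa\zeta}$. Since $s'\ge1$, the range
$\zeta<-\frac12\log(1/h)$ contributes $O(h^{1+\kappa/2})=o(r_N)$.

On the remaining range, $u\lambda(u)\ge s(u)\ge c\log N$. Hence
$\log u\ge(1-o(1))\ell$ and $s'(u)\ge(\frac12-o(1))\log\ell$, uniformly. On this
range the expectation is at most $C\min\{e^{-\zeta},e^{\kappa\zeta}\}$. For each
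fixed $\zeta\ne0$, it tends to $e^{-\zeta}\one\{\zeta>0\}$ by \eqref{eq:aim}.
Dominated convergence now gives
\[
 \E G_N\le o(r_N)+\frac{(2+o(1))h}{\log\ell}
 =\bigl(4\sqrt2\,(1+3\delta)+o(1)\bigr)r_N .
\]
The algorithm does not depend on $\delta$, so $\limsup\E G_N/r_N\le4\sqrt2$.
Part~III and Theorem~\ref{thm:blind} give equality.

Finally, $G_N$ is eventually nonincreasing, so it has an almost sure limit. That
limit is zero by Fatou's lemma, and A1 gives $\thh_N\to\theta^*$.
\end{proof}

\section{Examples and Discussion}

\subsection{Where the Bound Is Exact}
Let $L$ be continuous on a compact domain, with a unique minimizer in the
interior, near which $L$ is twice continuously differentiable with positive
definite Hessian. With uniform candidates, A1 and A3 hold with $\beta=p/2$. Under
A2, Theorems~\ref{thm:blind} and~\ref{thm:upper} therefore give the exact
constant for every such loss in dimensions $p\le3$.

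For comparison, fix $B\ge B_0$, run $\mathrm{Tournament}(B,2^k)$ for
$k=0,1,\dots$, and always report the latest output. By \eqref{eq:tour}, this
search has $\E G_N=O(N^{-1/2})$ when $\beta<2$, which is the order known from
\cite{cv}. By \eqref{eq:small}, no blind search has a smaller order. Eventual
monotonicity thus costs a factor of order $\sqrt{\ell_N}/\log\ell_N$. Tossing a
coin once to choose between this search and that of Section~\ref{sec:algorithm}
shows that, for $\beta<2$, \eqref{eq:mean} is sharp for every value of
$\Prob(\M)$.

The losses of Theorem~\ref{thm:all} have $\beta=1$ under uniform sampling. At
almost every $v$, no eventually monotone method improves on the constant of our
blind search, even if it localizes its measurements and knows the shape of the
loss. A search that always measures at $\theta=0$ observes i.i.d.\
$N(v,\sigma^2)$ values. Theorem~\ref{thm:all} therefore also applies to
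estimators, with values in $[0,1]$, of a normal mean $v\in(0,1)$. At almost every
$v$ where such an estimator is $\sqrt N$-consistent, its absolute error increases
infinitely often almost surely.

\subsection{Limitations}
Theorem~\ref{thm:blind} holds for every $\beta$, but we prove sharpness only for
$\beta<2$. For $\beta>2$ it is not sharp, since even the best of $N+1$ candidates
has a gap of order $N^{-1/\beta}$. The two numerical examples in \cite{zj} have
$\beta=2$ and $\beta=5/2$, and so lie outside Theorem~\ref{thm:upper}. The results
are also purely asymptotic. The factor $\sqrt{\ell_N}/\log\ell_N$ grows very
slowly, and the sample sizes of Section~\ref{sec:algorithm} were chosen to keep
the proof short. They are not meant for practical use.

\section{Conclusions}

Under Gaussian noise and polynomial reachability with $\beta<2$, the eventual
monotonicity established in \cite{zj} is compatible with a mean gap of at most
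$(4\sqrt2+o(1))\sigma r_N$. No blind search with this property, whatever its
averaging rule, threshold, or memory, has a smaller constant at all large
budgets. In particular, a blind search must give up either eventual monotonicity
or the rate $N^{-1/2}$.

We have not determined the optimal constant for other subgaussian noise laws, or
whether monotonicity has a cost at $\beta=2$. It would also be interesting to
know whether the constant $4\sqrt2\,\sigma$ can be attained while storing only
the current estimate and one candidate.

\end{document}
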